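# Maximizing the Expected Jaccard Index: The Price of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jaccard index, or intersection over union, is a standard performance measure for predicted sets. When labels are dependent, finding the set with the highest expected index is NP-hard, and the known approximation scheme takes time polynomial in the input with a degree that grows with $1/\epsilon$. In this paper, we determine the cost of accuracy $\epsilon$. We give an algorithm whose running time is $2^{O(1/\epsilon)}$ times a near-linear function of the input size, and we show that time $2^{\Omega(1/\epsilon)}$ is necessary under the Gap Exponential Time Hypothesis. The same dependence on $\epsilon$ holds for every Tversky index other than the F-measures. Under the same hypothesis, the best Jaccard regret attainable in polynomial time from $m$ examples is of order $1/\log m$, although $O(1/\sqrt m)$ is attainable statistically. We also give a convex surrogate with an efficient decoder.

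## 1. Introduction

The Jaccard index scores a predicted set by the size of its intersection with the true set, divided by the size of their union. It is widely used in image segmentation and multilabel classification. Given a probability model for the true set, the Bayes-optimal prediction maximizes the expected index. This prediction is also known as the *Jaccard median* of the distribution.

For the closely related F-measures, optimal prediction is well understood. Lewis (1995) showed that with independent labels, it suffices to predict the $k$ most probable labels for some $k$. Dembczyński et al. (2011) handled arbitrary dependence in polynomial time, using a separate ranking of the labels for each $k$. The ranking principle for independent labels extends to the Jaccard index (Natarajan et al., 2016), but no comparable solution is available for dependent labels (Waegeman et al., 2014).

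Approximations are therefore used. Nowozin (2014) replaced the expected ratio by a ratio of expectations. Zhang (2026) showed that an exactly calibrated convex surrogate on $n$ labels needs dimension $\Theta(2^n)$. He or she who wishes to use the approximate surrogates of lower dimension in that paper must still decode them, and their decoders may search all $2^n$ sets. To our knowledge, the strongest algorithmic result is that of Chierichetti et al. (2010). For a distribution on $m$ sets, they find a $(1+\epsilon)$-approximate median in time $(nm)^{\mathrm{poly}(1/\epsilon)}$, and they rule out time $\mathrm{poly}(n,m,1/\epsilon)$ unless P = NP. These results leave open whether $\epsilon$ can be removed from the exponent of the input size, and what the right dependence on $\epsilon$ is.

We answer both questions. In Section 2, we show that a random Gaussian vector reproduces the overlaps of the optimal prediction to accuracy $\sqrt\epsilon$ with probability $2^{-O(1/\epsilon)}$, regardless of the number of labels. We also prove a conditional $2^{\Omega(1/\epsilon)}$ lower bound on the running time of any algorithm.

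In Section 3, we use each Gaussian vector to rank the labels, and we predict the top of the ranking. This gives a $(1+\epsilon)$-approximate median in time $2^{O(1/\epsilon)}M\log(2n)$ on inputs of size $M$. A variant covers all Tversky indices.

In Section 4, we derive the best learning rate attainable in polynomial time, and we give a least-squares surrogate that is decoded by sorting.

## 2. Theoretical Analysis

The labels are $[n]=\{1,\ldots,n\}$. We identify a set of labels with its indicator vector, and write $\mathrm I(\cdot)$ for the indicator function. For fixed rational $\alpha,\beta>0$, the *Tversky index* (Tversky, 1977) of a prediction $S$ and a true set $Y$ is

$$T(S,Y)=\frac{|S\cap Y|}{|S\cap Y|+\alpha|S\setminus Y|+\beta|Y\setminus S|},$$

with $T(\emptyset,\emptyset)=1$. The case $\alpha=\beta=1$ is the Jaccard index $J$. The case $\alpha+\beta=1$ gives the F-measures.

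The input is a distribution $P$, given as a list of sets $Y_1,\ldots,Y_m$ with their probabilities. Its size is $M=n+\sum_j(1+|Y_j|)$. Let $U(S)=\mathrm E\,T(S,Y)$ for $Y\sim P$, and let $S^*$ maximize $U$. The *regret* of $S$ is $U(S^*)-U(S)$, and $S$ is *$\epsilon$-optimal* if its regret is at most $\epsilon$. It is a *$(1+\epsilon)$-approximate median* if

$$1-U(S)\le(1+\epsilon)(1-U(S^*)).$$

The second property implies the first. Our algorithms achieve the second, and our lower bound holds even for the first. All proofs are in the appendix.

### 2.1. Tangent Bounds

For $k\ge1$ and $v\in\mathbf R^n$, define the *overlap*

$$\phi_k(v,Y)=\frac{\sum_{i\in Y}v_i}{k+|Y|}.$$

If $|S|\le k$, then $\phi_k(S,Y)\in[0,1/2]$. If $|S|=k$, then $J(S,Y)=g(\phi_k(S,Y))$, where $g(x)=x/(1-x)$. The tangent to $g$ at $\xi$ is

$$g_\xi(x)=\frac{x-\xi^2}{(1-\xi)^2}.$$

**Lemma 1.** *For $x,\xi\in[0,1/2]$, we have $0\le g(x)-g_\xi(x)\le8(x-\xi)^2$.*

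Suppose we choose a point of tangency $\xi_Y$ for each $Y$. The expected tangent is then affine in $S$, so it is maximized by ranking the labels. By Lemma 1, regret $O(\epsilon)$ follows if the points $\xi_Y$ match the overlaps of $S^*$ with mean squared error $\epsilon$. Linearizing around a guess of the optimum is a familiar technique for dense optimization problems (Arora et al., 1999). Here we need a number of guesses that does not grow polynomially with $n$.

### 2.2. Guessing the Overlaps

Let $Q_k(v)=\mathrm E\,\phi_k(v,Y)^2$. This is a positive semidefinite quadratic form, and its trace is small:

$$\sum_i Q_k(e_i)=\mathrm E\frac{|Y|}{(k+|Y|)^2}\le\frac1{4k},\tag{1}$$

where the $e_i$ are the standard basis vectors. We combine (1) with the Gaussian shift argument used to prove the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3).

**Lemma 2.** *Let $r,\delta>0$, let $S,B\subseteq[n]$ satisfy $|S\triangle B|\le r$, and let $z\sim N(B,\delta rI_n)$. With probability at least $\frac12e^{-1/(2\delta)}$, we have $Q_k(z-S)\le\delta r/(2k)$.*

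Taking $B=\emptyset$ and $r=k=|S^*|$ suffices for an additive guarantee. A relative guarantee needs a better center. A *random anchor* is a set $B$ that is empty with probability $1/2$ and is otherwise drawn from $P$.

**Lemma 3.** *Let $S\ne\emptyset$ and $\eta=1-\mathrm E\,J(S,Y)$. With probability at least $1/4$, a random anchor satisfies $|S\triangle B|\le4\eta|S|$.*

### 2.3. A Hardness Result

We use the randomized forms of two standard assumptions. The Exponential Time Hypothesis (ETH) says that deciding 3SAT with $s$ clauses takes time $2^{\Omega(s)}$ (Impagliazzo et al., 2001). Gap-ETH says that this remains true when, for some constant fraction, the formula is either satisfiable or has that fraction of its clauses violated by every assignment (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Lemma 4.** *Suppose $\alpha+\beta\ne1$, and fix an integer $d\ge1$ and $\zeta>0$. There are $c_1>0$ and a polynomial time map from graphs to distributions $P$ with the following property. If the graph has maximum degree at most $d$ and a sufficiently large number $N$ of vertices, then any $(c_1/N)$-optimal prediction for $P$ yields, in polynomial time, a cut within $\zeta N$ edges of the maximum.*

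The construction has one prediction for each cut, and all of them have the same ratio of expectations. Their expected ratios differ by a term of order $1/N$ that depends on the variance of $|S\cap Y|$. Correlations between labels make this variance an affine function of the cut size.

**Theorem 5.** *Suppose $\alpha+\beta\ne1$, as for the Jaccard index. Consider algorithms that find an $\epsilon$-optimal prediction with probability at least $2/3$.*

*(a) Under Gap-ETH, there is $c>0$ such that none runs in time $2^{c/\epsilon}\,\mathrm{poly}(M)$.*

*(b) Under ETH, none runs in time $2^{O(\epsilon^{-\theta})}\,\mathrm{poly}(M)$ for any $\theta<1$.*

## 3. Algorithms

We treat the Jaccard index first, and then the other Tversky indices. Running times count arithmetic operations and Gaussian draws. Exact Gaussians are not essential. We always have $r\ge1$ and $k\le5n$, so rounding each coordinate of $z$ to within $\sqrt{\delta/(5n)}$ changes the error bound in Lemma 2 by only a constant factor.

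### 3.1. A Near-Linear Time Algorithm

Each trial of Algorithm 1 guesses an anchor $B$, its distance $r$ from $S^*$, a size $k$ slightly above $|S^*|$, and the overlaps. It then maximizes the expected tangent, in which label $i$ has coefficient $w_i$.

---

**Algorithm 1** Approximate Jaccard median, with parameter $\delta\in(0,1]$

Set $\lambda=1+\lceil\log_2n\rceil$ and record $\emptyset$ as a candidate. Run the following trial $\lceil64\lambda\delta^{-1}e^{1/(2\delta)}\rceil$ times.

1. Draw a random anchor $B$ and record it as a candidate.
2. Draw $r$ uniformly from $\{1,2,4,\ldots,2^{\lambda-1}\}$.
3. Draw an integer $k$ uniformly from $[\,|B|-r,\ |B|+2r\,]$. If $k<1$, end the trial.
4. Draw $z\sim N(B,\delta rI_n)$. For each listed $Y$, let $\xi_Y$ be the point of $[0,1/2]$ nearest to $\phi_k(z,Y)$.
5. For each label $i$, compute $w_i=\mathrm E\left[\dfrac{\mathrm I(i\in Y)}{(k+|Y|)(1-\xi_Y)^2}\right]$.
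6. Record the set of $\min(k,n)$ labels with the largest $w_i$ as a candidate.

Return the candidate with the largest $U$.

---

**Theorem 6.** *For the Jaccard index and $\epsilon\in(0,1]$, Algorithm 1 with $\delta=\epsilon/48$ runs in time $2^{O(1/\epsilon)}M\log(2n)$. With probability at least $2/3$, it returns a $(1+\epsilon)$-approximate median.*

By Theorem 5(a), the dependence on $\epsilon$ is optimal under Gap-ETH, up to the constant in the exponent. With $z=0$, steps 5 and 6 are the ranking step of Dembczyński et al. (2011) for the $F_1$-measure.

### 3.2. Other Tversky Indices

When $\alpha+\beta<1$, the index is concave in the overlap, so tangents no longer give lower bounds. We use concave quadratic lower bounds instead, maximize them over fractional predictions, and apply pipage rounding (Ageev & Sviridenko, 2004). By (1), only $O(1/\epsilon)$ labels can be costly to round, and we enumerate their values.

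**Theorem 7.** *For every Tversky index and $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximate median can be found with probability at least $2/3$ in time $2^{O(1/\epsilon)}\,\mathrm{poly}(M)$.*

Under Gap-ETH, the Tversky family therefore has two cases. The F-measures can be maximized exactly in polynomial time, and every other member has cost $2^{\Theta(1/\epsilon)}$.

## 4. Learning

We now return to the Jaccard index and suppose that the distribution is unknown.

### 4.1. Rates in Polynomial Time

Consider a learner that receives $m$ independent sets from $P$ and outputs a prediction. Let $R(m)$ be the supremum of its expected regret over all $n$ and $P$. This problem has no input features, so its lower bound also applies when features are allowed.

**Theorem 8.** *(a) Exact empirical maximization has $R(m)\le2/\sqrt m$.*

*(b) A learner running in time $\mathrm{poly}(m,n)$ has $R(m)=O(1/\log m)$.*

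*(c) Under Gap-ETH, no learner running in time $\mathrm{poly}(m,n)$ has $R(m)=o(1/\log m)$.*

Part (c) places no restriction on the training loss or the decoding rule.

### 4.2. A Convex Surrogate with an Efficient Decoder

Now let each example be a pair $(X,Y)$. With the empty anchor, our guesses do not depend on the distribution, so they can be drawn before training and shared by all inputs.

Fix $\delta\in(0,1]$ and put $\tau=\lceil2e^{1/(2\delta)}\ln(e/\delta)\rceil$. For $k\in[n]$ and $t\in[\tau]$, independently draw $z_{kt}\sim N(0,\delta kI_n)$. Let $\xi_{kt}(Y)$ be the point of $[0,1/2]$ nearest to $\phi_k(z_{kt},Y)$. Define a vector $\Psi(Y)$ of $1+n^2\tau$ regression targets by

$$\Psi_0(Y)=\mathrm I(Y=\emptyset),\qquad
\Psi_{kti}(Y)=\frac{\sqrt k}{(1-\xi_{kt}(Y))^2}\left(\frac{\mathrm I(i\in Y)}{k+|Y|}-\frac{\xi_{kt}(Y)^2}{k}\right).$$

The surrogate loss of a vector $f$ is $\|f-\Psi(Y)\|^2$. To decode $f$, give the empty set the score $f_0$, and give each pair $(S,t)$ with $|S|=k\ge1$ the score $k^{-1/2}\sum_{i\in S}f_{kti}$. Output a set with the highest score. This needs one sort for each $(k,t)$.

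**Theorem 9.** *For every distribution of $(X,Y)$, there is a function $b\ge0$ of the vectors $z_{kt}$, with $\mathrm E\,b\le5\delta$, such that the following holds for all measurable $f$. If $f(X)$ has excess surrogate risk $\mathcal E$, then its decoded prediction has expected Jaccard index within $b+2\sqrt{\mathcal E}$ of the Bayes-optimal value.*

The targets and the decoder take time $2^{O(1/\delta)}\,\mathrm{poly}(n)$. Under Gap-ETH, no least-squares surrogate with this guarantee can have both computed in time $2^{o(1/\delta)}\,\mathrm{poly}(n)$. Otherwise, decoding the exact mean of its targets would contradict Theorem 5(a).

## 5. Conclusion

We showed that $\epsilon$-optimal prediction for the Jaccard index costs $2^{\Theta(1/\epsilon)}$, with the lower bound conditional on Gap-ETH. Repeatedly ranking the labels with randomly perturbed weights attains this cost, and the same weights give a convex surrogate that can be decoded efficiently.

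Several questions remain. We have not optimized the constants in the exponent. Our relative guarantee concerns the loss $1-U$, and a relative guarantee for $U$ would be stronger when all predictions score poorly. It would also be useful to identify dependence structures, beyond independence, that permit time polynomial in $1/\epsilon$.

## Appendix: Proofs

### Proof of Lemma 1

Direct calculation gives

$$g(x)-g_\xi(x)=\frac{(x-\xi)^2}{(1-x)(1-\xi)^2},$$

and the denominator is at least $1/8$. ∎

### Proof of Lemma 2

Let $G=z-B$, $v=S-B$ and $A=\{u:Q_k(u)\le\delta r/(2k)\}$. By (1), $\mathrm E\,Q_k(G)\le\delta r/(4k)$. Markov's inequality gives $\Pr(G\in A)\ge1/2$. Shifting the Gaussian density and using $A=-A$, we get

$$\Pr(G-v\in A)=e^{-\|v\|^2/(2\delta r)}\,\mathrm E\left[\mathrm I(G\in A)\cosh\frac{\langle G,v\rangle}{\delta r}\right].$$

Since $\cosh\ge1$ and $\|v\|^2=|S\triangle B|\le r$, this is at least $\frac12e^{-1/(2\delta)}$. ∎

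### Proof of Lemma 3

If $\eta\ge1/4$, the empty anchor works. Suppose $\eta<1/4$. By Markov's inequality, a set $B\sim P$ has $1-J(S,B)\le2\eta$ with probability at least $1/2$. For such $B$, we have $|S\cup B|\le2|S\cap B|\le2|S|$. Hence

$$|S\triangle B|=(1-J(S,B))\,|S\cup B|\le4\eta|S|.\qquad∎$$

### Proof of Lemma 4

Let the graph be $(V,E)$, with $|V|=N$. Put

$$\gamma=1-\alpha-\beta,\qquad \rho=\frac1{3\alpha+2\beta},\qquad p=\alpha\rho<\frac13.$$

Let $K$ be a large constant, chosen in Step 4, such that $\alpha K$ and $\beta K$ are integers. Implicit constants may depend on $\alpha,\beta,d,\zeta$ and $K$.

**Step 1: the distribution.** Each vertex $v$ has two labels, $v$ and $v'$. There are also $\beta KN$ *core* labels, which always belong to $Y$. Let $\Gamma$ be the set of all these labels.

Orient the edges arbitrarily. Each edge draws a fair sign, gives it to its first endpoint, and gives that sign times $\operatorname{sgn}\gamma$ to its second endpoint. Each vertex draws further fair signs until it holds $d$ signs, and lets $\sigma_v$ be one of them, chosen uniformly. Then $\mathrm E\,\sigma_v=0$. For $u\ne v$, each edge joining $u$ and $v$ contributes $\operatorname{sgn}\gamma/d^2$ to $\mathrm E\,\sigma_u\sigma_v$, and nothing else contributes.

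Given the $\sigma_v$, the vertices independently add labels to $Y$ with these probabilities:

| | $v$ only | $v'$ only | neither |
|---|---|---|---|
| $\sigma_v=+1$ | $2p$ | $1/2-p$ | $1/2-p$ |
| $\sigma_v=-1$ | $0$ | $1/2$ | $1/2$ |

Thus $\Pr(v\in Y)=p$ and $\Pr(v'\in Y)=(1-p)/2=p+\beta\rho$.

This process uses $O(N)$ independent uniform variables on an alphabet of constant size. The labels of one vertex depend on $d+2$ of them. Replace these variables by a $4(d+2)$-wise independent family on a uniform sample space of polynomial size. Such a family is obtained from random polynomials over finite fields, with one field for each prime factor of the alphabet size (see Alon et al., 1986). The joint law of the labels of any four vertices is unchanged.

List the resulting sets, repeating the whole list if necessary so that it has $m\ge N^2$ entries. Pad each entry to size

$$\ell=N+2(\alpha+\beta)KN$$

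with fresh labels that occur in no other entry. Let $P$ be uniform on this list. The construction takes polynomial time.

**Step 2: a second-order expansion.** For a prediction $S$, write $a=|S\cap Y|$, $\bar a=\mathrm E\,a$ and $D=\alpha|S|+\beta\ell$. Then

$$T(S,Y)=h(a/D),\qquad h(x)=\frac{x}{1+\gamma x}.$$

The ratio $a/D$ lies in $[0,1/(\alpha+\beta)]$. On this interval $h$ is smooth and $h'$ is bounded below by a positive constant. Also, $h''(x)=-2\gamma/(1+\gamma x)^3$ is nonzero and has the sign of $-\gamma$.

Each padding label has probability $1/m$. The padding labels in $S$ therefore contribute at most $|S|/(mD)\le1/(\alpha m)$ to $\mathrm E(a/D)$. Removing them does not increase $D$. Since $h$ is increasing and Lipschitz,

$$U(S)\le U(S\cap\Gamma)+O(N^{-2}).\tag{2}$$

Now let $S\subseteq\Gamma$, so that $D=\Theta(N)$. Up to an additive constant, $a$ is the sum of the variables $a_v=|S\cap Y\cap\{v,v'\}|\in\{0,1\}$. Its first four moments can be computed in the fully independent process. There, $a_v$ is independent of the family of all $a_u$ with $u$ neither equal nor adjacent to $v$.

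It follows that $\operatorname{Var}a=O(N)$. A product of four centered variables has mean zero unless each index is equal or adjacent to one of the others. There are $O(N^2)$ such quadruples, so $\mathrm E(a-\bar a)^4=O(N^2)$ and $\mathrm E|a-\bar a|^3=O(N^{3/2})$. By Taylor's theorem, uniformly in $S\subseteq\Gamma$,

$$U(S)=\tilde U(S)+O(N^{-3/2}),\qquad
\tilde U(S)=h(\bar a/D)+\frac{h''(\bar a/D)}{2D^2}\operatorname{Var}a.\tag{3}$$

**Step 3: the first term.** Let $S_0$ consist of the core labels and all labels $v'$. Its value of $D$ is

$$D_0=(\alpha+\beta)N+\beta KN/\rho,$$

and its value of $\bar a$ is $(\alpha+\beta)\rho N+\beta KN=\rho D_0$.

Adding a label $i$ changes $\bar a-\rho D$ by $\Pr(i\in Y)-p$. This change is zero for $i\in V$, and is at least $\beta\rho$ for $i\in S_0$. Hence $\bar a/D\le\rho$ for every $S\subseteq\Gamma$, with equality when $S\supseteq S_0$.

Suppose we add a missing label $i\in S_0$ to $S$. Then $\bar a/D$ increases by

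$$\frac{\Pr(i\in Y)-\alpha\bar a/D}{D+\alpha}\ge\frac{\beta\rho}{D+\alpha}.$$

So the first term of $\tilde U$ increases by $\Omega(1/N)$. At most one $a_v$ changes, so $\operatorname{Var}a$ changes by $O(1)$. Its coefficient in (3) is $O(N^{-2})$ and changes by $O(N^{-3})$. The second term of $\tilde U$ therefore changes by $O(N^{-2})$. For large $N$, adding the missing labels one at a time gives

$$\tilde U(S)\le\tilde U\big(S_0\cup(S\cap V)\big).\tag{4}$$

**Step 4: the second term.** Let $S=S_0\cup W$ with $W\subseteq V$. Put $\chi_v=1$ for $v\in W$ and $\chi_v=-1$ otherwise. The table gives

$$\mathrm E(a_v\mid\sigma_v)=\tfrac12+\tfrac p2\chi_v(1+\sigma_v).$$

Thus $\operatorname{Var}a_v=(1-p^2)/4$, and $\operatorname{Cov}(a_u,a_v)=\frac{p^2}4\chi_u\chi_v\,\mathrm E\,\sigma_u\sigma_v$ for $u\ne v$. Summing,

$$\operatorname{Var}a=\frac{(1-p^2)N}{4}+\frac{p^2\operatorname{sgn}\gamma}{2d^2}\big(|E|-2\operatorname{cut}(W)\big)\le N.$$

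Since $D_0\le D\le D_0+\alpha N$, the quantity $(D_0/D)^2\operatorname{Var}a$ differs from $\operatorname{Var}a$ by at most $2\alpha N^2/D_0$. Choose $K$ so that $2\alpha N/D_0\le p^2\zeta/(8d^2)$. This condition does not depend on $N$. Put

$$\kappa=\frac{|h''(\rho)|\,p^2}{2d^2D_0^2},$$

which is a positive constant times $N^{-2}$. Because $h''(\rho)\operatorname{sgn}\gamma<0$, there is a number $A$, independent of $W$, such that

$$\big|\tilde U(S_0\cup W)-A-\kappa\operatorname{cut}(W)\big|\le\kappa\zeta N/8.\tag{5}$$

**Step 5: recovering the cut.** Set $\epsilon=\kappa\zeta N/2$, which has the form $c_1/N$. Let $S$ be $\epsilon$-optimal, let $W=S\cap V$, and let $W^*$ be a maximum cut. We have $U(S_0\cup W^*)\le U(S)+\epsilon$. Applying (2)–(5) gives

$$\kappa\big(\operatorname{cut}(W^*)-\operatorname{cut}(W)\big)\le\tfrac34\kappa\zeta N+O(N^{-3/2}).$$

For large $N$, the right side is at most $\kappa\zeta N$. ∎

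### Proof of Theorem 5

There is an L-reduction from MAX 3SAT to MAX CUT on graphs of bounded degree (Papadimitriou & Yannakakis, 1991; see also Alimonti & Kann, 2000). That is, for some constants $C$ and $d$, a formula with $s$ clauses is mapped in polynomial time to a graph of maximum degree at most $d$ whose maximum cut is at most $Cs$. Any cut within $e$ of the maximum yields, in polynomial time, an assignment within $Ce$ clauses of the optimum.

After isolated vertices are deleted, the graph has $N\le2|E|\le4Cs$ vertices. For a sufficiently small constant $\zeta$, finding a cut within $\zeta N$ of the maximum therefore decides the gap version of 3SAT.

Under Gap-ETH, this cut problem cannot be solved in time $O(2^{c_0N})$ for some $c_0>0$. Lemma 4 has $\epsilon=c_1/N$ and $M=\mathrm{poly}(N)$, so (a) follows with $c=c_0c_1/2$.

For (b), first apply the reduction of Dinur (2007), which maps 3SAT with $s$ clauses to constant-gap 3SAT with $s\,\mathrm{polylog}(s)$ clauses. An algorithm as in (b) would then decide 3SAT in time $2^{o(s)}$. ∎

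### Proof of Theorem 6

With linear-time selection, a trial takes $O(M)$ operations, including the evaluation of its candidates. This gives the running time.

If $S^*=\emptyset$, it is a candidate. Otherwise put $k^*=|S^*|$ and $\eta=1-U(S^*)$. By Lemma 3, with probability at least $1/4$, the anchor satisfies $|S^*\triangle B|\le4\eta k^*$. If $B=S^*$, the trial succeeds. Otherwise consider the following events in turn.

- The radius satisfies $|S^*\triangle B|\le r<2|S^*\triangle B|$. This has probability $1/\lambda$.
- The size satisfies $k^*\le k\le k^*+\delta r$. This holds for $\lfloor\delta r\rfloor+1$ of the $3r+1$ choices, so it has conditional probability at least $\delta/4$.
- The guess satisfies $Q_k(z-S^*)\le\delta r/(2k)$. By Lemma 2, this has conditional probability at least $\frac12e^{-1/(2\delta)}$.

Suppose they all occur, and let $S$ be the set recorded in step 6. Write $x_Y^*=\phi_k(S^*,Y)\in[0,1/2]$. Projection onto $[0,1/2]$ cannot increase the distance to $x_Y^*$, so

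$$\mathrm E(x_Y^*-\xi_Y)^2\le\frac{\delta r}{2k}.$$

The $w_i$ are nonnegative, so $S$ maximizes $\mathrm E\,g_{\xi_Y}(\phi_k(\cdot,Y))$ among sets of size at most $k$. Using $|S|\le k$, the monotonicity of $g$, and Lemma 1,

$$U(S)\ge\mathrm E\,g_{\xi_Y}(\phi_k(S,Y))\ge\mathrm E\,g_{\xi_Y}(x_Y^*)\ge\mathrm E\,g(x_Y^*)-\frac{4\delta r}{k^*}.$$

Furthermore,

$$0\le\phi_{k^*}(S^*,Y)-x_Y^*=\phi_{k^*}(S^*,Y)\frac{k-k^*}{k+|Y|}\le\frac{\delta r}{2k^*}.$$

Since $g'\le4$ on $[0,1/2]$, we have $\mathrm E\,g(x_Y^*)\ge U(S^*)-2\delta r/k^*$. The regret of $S$ is thus at most $6\delta r/k^*\le48\delta\eta=\epsilon\eta$, as required.

Each trial succeeds with probability at least $\delta e^{-1/(2\delta)}/(32\lambda)$. All trials fail with probability at most $e^{-2}<1/3$. ∎

### Proof of Theorem 7

Let $\gamma=1-\alpha-\beta$. For $|S|=k\ge1$, we have $T(S,Y)=h_Y(\phi_k(S,Y))$, where

$$h_Y(u)=\frac{u}{c_Y+\gamma u},\qquad c_Y=\frac{\alpha k+\beta|Y|}{k+|Y|}.$$

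The overlap lies in $I_Y=[0,\min(k,|Y|)/(k+|Y|)]$. For $u=a/(k+|Y|)\in I_Y$,

$$c_Y+\gamma u=\frac{a+\alpha(k-a)+\beta(|Y|-a)}{2a+(k-a)+(|Y|-a)}\ge\min(1/2,\alpha,\beta).$$

Hence $|h_Y''|\le\Lambda$ on $I_Y$, for a constant $\Lambda\ge1$ depending only on $\alpha$ and $\beta$.

**A trial.** Draw a random anchor $B$, and record $B$ and $\emptyset$ as candidates. Do the following for every $k,r\in[n]$. Draw $z\sim N(B,\delta rI_n)$, and let $\xi_Y$ be the point of $I_Y$ nearest to $\phi_k(z,Y)$. For $x\in[0,1]^n$, put $d_Y(x)=\phi_k(x,Y)-\xi_Y$ and

$$F(x)=\mathrm E\left[h_Y(\xi_Y)+h_Y'(\xi_Y)\,d_Y(x)-\tfrac\Lambda2\,d_Y(x)^2\right].$$

This is a concave quadratic function. Taylor's theorem shows that every set $S$ of size $k$ satisfies

$$F(S)\le U(S)\le F(S)+\Lambda Q_k(z-S).\tag{6}$$

Let $H=\{i:Q_k(e_i)>\delta/(4k)\}$. By (1), $|H|\le1/\delta$. For each assignment of zeros and ones to $H$, maximize $F$ over the points $x\in[0,1]^n$ that agree with the assignment and satisfy

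$$\sum_ix_i=k,\qquad \|x-B\|_1\le r.$$

These constraints are linear on the cube, so each feasible problem is solvable in polynomial time (Kozlov et al., 1980).

**Rounding.** Define

$$\tilde F(x)=F(x)-\tfrac\Lambda2\sum_iQ_k(e_i)\,x_i(1-x_i).$$

For $i\ne j$, its second derivative in the direction $e_i-e_j$ is

$$\Lambda\big(Q_k(e_i)+Q_k(e_j)-Q_k(e_i-e_j)\big)=2\Lambda\,\mathrm E\frac{\mathrm I(i,j\in Y)}{(k+|Y|)^2}\ge0.$$

If $x$ is not integral, it has two fractional coordinates $i$ and $j$, because its coordinates sum to $k$. By convexity, we can move along $e_i-e_j$ or $e_j-e_i$ until one of them is integral, without decreasing $\tilde F$. After at most $n$ moves, we obtain a set $S$ of size $k$, which we record.

For the initial point $x$, we have $x_i(1-x_i)=0$ on $H$, and $x_i(1-x_i)\le|x_i-B_i|$ elsewhere. Therefore

$$F(S)=\tilde F(S)\ge\tilde F(x)\ge F(x)-\frac{\Lambda\delta r}{8k}.\tag{7}$$

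**The guarantee.** We may assume $S^*\notin\{\emptyset,B\}$. Consider $k=|S^*|$, $r=|S^*\triangle B|$, and the assignment on $H$ given by $S^*$. Then $S^*$ is feasible. By Lemmas 2 and 3, with probability at least $\frac18e^{-1/(2\delta)}$, inequalities (6) and (7) give a candidate with regret at most

$$\frac{\Lambda\delta r}{2k}+\frac{\Lambda\delta r}{8k}\le4\Lambda\delta\big(1-\mathrm E\,J(S^*,Y)\big).$$

Comparing numerators and denominators gives $1-J\le C(1-T)$, where $C=\max(1,\alpha,\beta)/\min(\alpha,\beta)$. Take $\delta=\epsilon/(4\Lambda C)$, run $\lceil16e^{1/(2\delta)}\rceil$ trials, and return the best candidate. ∎

### Proof of Theorem 8

The index $J(S,Y)$ is the probability that $S$ and $Y$ have the same first element under a random ordering of the labels (Broder, 1997). Here the empty set is assigned a special symbol. Hence $J(S,Y)=\langle\Phi(S),\Phi(Y)\rangle$ for unit vectors $\Phi(\cdot)$ in a Euclidean space. If $\hat U$ is the empirical utility, the Cauchy–Schwarz inequality gives

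$$\mathrm E\max_S|\hat U(S)-U(S)|\le\mathrm E\Big\|\frac1m\sum_j\Phi(Y_j)-\mathrm E\,\Phi(Y)\Big\|\le\frac1{\sqrt m}.$$

This proves (a).

For (b), let $m\ge2$ and apply Theorem 6 to the empirical distribution with $\epsilon=1/\log_2m$. Keep the best of $O(\log m)$ runs, so that the failure probability is at most $1/m$. The time is polynomial, and the expected regret is at most $\epsilon+1/m+2/\sqrt m$.

For (c), suppose a learner runs in time $O((mn)^q)$, with $q\ge1$, and has $R(m)=o(1/\log m)$. Let $c$ be as in Theorem 5(a). Given $P$ and $\epsilon$, run the learner on $m=\lceil2^{c/(q\epsilon)}\rceil$ samples from $P$. For $\epsilon$ below some constant, $R(m)\le\epsilon/3$, so the output is $\epsilon$-optimal with probability at least $2/3$. Larger values of $\epsilon$ can be replaced by that constant. The total time is $2^{c/\epsilon}\,\mathrm{poly}(M)$, contradicting Theorem 5(a). ∎

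### Proof of Theorem 9

Fix an input $x$. Let $U$ and $S^*$ refer to the conditional distribution of $Y$, and put $\mu(x)=\mathrm E(\Psi(Y)\mid X=x)$.

Under $\mu(x)$, the empty set has score $U(\emptyset)\ge0$. A pair $(S,t)$ with $|S|=k$ has score

$$\mathrm E\big[g_{\xi_{kt}(Y)}(\phi_k(S,Y))\mid X=x\big],$$

which is at most $U(S)$ by Lemma 1. Let $b(x)\in[0,1]$ be $U(S^*)$ minus the highest score under $\mu(x)$.

If $S^*=\emptyset$, then $b(x)=0$. Otherwise apply Lemma 2 with $B=\emptyset$ and $r=k=|S^*|$. By the choice of $\tau$, with probability at least $1-\delta$, some $t$ has $Q_k(z_{kt}-S^*)\le\delta/2$. Lemma 1 then gives $b(x)\le4\delta$. So the mean of $b(x)$ over the Gaussian draws is at most $5\delta$.

By the Cauchy–Schwarz inequality, replacing $\mu(x)$ by $f(x)$ changes each score by at most $\|f(x)-\mu(x)\|$. The decoded set therefore has conditional regret at most

$$b(x)+2\|f(x)-\mu(x)\|.$$

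Put $b=\mathrm E_X\,b(X)$. Since $\mathcal E=\mathrm E_X\|f(X)-\mu(X)\|^2$, averaging over $X$ and applying Jensen's inequality completes the proof. ∎
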